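# When Growth Needs Entry: A Sharp Criterion for Regularized Unbalanced Transport with Power Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Growth-based methods reconstruct population dynamics by minimizing an action over a drift and a growth rate, then propagating weighted particles from the first snapshot. This presumes that the optimal fields turn the initial population into the final one. We determine when they do, for regularized unbalanced optimal transport on a flat torus with positive diffusion and growth penalty $\alpha|g|^p/p$, $p>1$.

For $p<2$, the optimal fields recover every nonzero target of finite entropy if and only if the initial measure satisfies $\int|x-a|^{-2p/(2-p)}\mu_0(dx)=\infty$ at every point $a$. For initial densities bounded above and away from zero, this gives the critical exponent $2d/(d+2)$ in dimension $d$. For the Wasserstein–Fisher–Rao penalty $p=2$, recovery holds if every point is closer than $\pi\sqrt\alpha$ to the initial support. It fails for some targets if one point is farther away, whatever the diffusion. For $p>2$, recovery holds from every nonzero initial measure.

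In each failing case we construct smooth positive targets of arbitrarily large mass that all have the same optimal fields. The excess mass enters from zero and has no ancestors in the initial population.

## 1 Introduction

Single-cell experiments record a population at a few times, with no correspondence between cells and no conservation of their number. Unbalanced optimal transport connects two such snapshots by a drift, which moves mass, and a growth rate, which multiplies it. Adding diffusion gives regularized unbalanced optimal transport (RUOT) (Baradat & Lavenant, 2021). Neural solvers learn the two fields and generate the population by moving and reweighting the initial cells (Zhang et al., 2025; Sun et al., 2025).

Elysium (Wang et al., 2026) treats expansion differently. It reverses a killed Schrödinger bridge, so that new mass arrives through a separately learned entry mechanism. Its authors prove that the resulting generator recovers the optimal bridge at the population optimum. They also point out that entry can populate empty states, whereas a growth rate only multiplies mass that is already present.

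This comparison raises a basic question about growth models. Do their optimal fields recover their own optimal population, or do they also need entry? The action does not forbid creation from nothing. Under the penalty $|g|^p$, a mass $t^p$ with growth rate $p/t$ has finite cost. On the other hand, diffusion immediately carries some mass to every state, so such creation might never be optimal.

We answer this question for all power penalties with $p>1$ and all nonzero initial measures on the torus, apart from one boundary case at $p=2$. An explicit condition on the initial measure separates two regimes. When it holds, every nonzero target of finite entropy has a unique optimizer, whose fields generate the target exactly (Theorem 3). When it fails, some smooth positive targets have a unique optimizer in which almost all of the final mass comes from entry (Theorem 4). For those targets, particle solvers with bounded regular fields can approach the optimum only by concentrating their weights (Corollary 6).

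## 2 Related work

**Unbalanced transport.** Without diffusion, the Wasserstein–Fisher–Rao (WFR) geometry has a finite transport range, beyond which mass is created or destroyed in place (Chizat et al., 2018; Liero et al., 2018). Our case $p=2$ shows that the same range governs entry at every positive diffusion. Baradat & Lavenant (2021) develop existence and duality for RUOT. They identify it, for suitable penalties, with the relaxation of a branching Schrödinger problem, and give examples where the latter has no minimizer. Sun et al. (2025) build a solver on the RUOT optimality equations, and Ying et al. (2026) develop simulation-free training for unbalanced transport with general growth penalties. We determine when the RUOT optimality equations have a classical solution up to the initial time for every target.

**Particle representations.** Transport equations with a bounded growth rate can be represented by weighted paths (Maniglia, 2007). Cao et al. (2026) prove an equivalence between controlled branching diffusions and weighted diffusions for additive costs and bounded branching rates. They also obtain dual optimizers with extended real values. Here the growth rate is unrestricted, and the issue is whether the optimal rate becomes singular.

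**Blow-up in reaction–diffusion equations.** The exponential of the RUOT potential solves $U_s=\Delta U+hU|\log U|^q$, where $q=p/(p-1)$. For this type of nonlinearity, global, regional and single-point blow-up are known to correspond to $q<2$, $q=2$ and $q>2$. Profiles of symmetric solutions have been described through Hamilton–Jacobi equations (Lacey, 1986; Galaktionov & Vázquez, 1993, 1996). Our counterexamples build on this picture and on the auxiliary function of Friedman & McLeod (1985). Exact recovery requires a uniform lower bound for arbitrary solutions near blow-up. We prove it by a barrier argument, in the spirit of the nondegeneracy theorem of Giga & Kohn (1989).

## 3 From unbalanced snapshots to a growth model

### 3.1 The action and its generator

Let $\mathcal X=\mathbb R^d/(L\mathbb Z)^d$, with geodesic distance $|x-y|$. Fix $\nu,\alpha>0$ and $p>1$, and set $q=p/(p-1)$. The initial snapshot $\mu_0$ is any finite measure of mass $m_0>0$. A *target* is a measure $\mu_1$ of mass $m_1\in(0,\infty)$ whose density satisfies $\int\mu_1\log\mu_1<\infty$.

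**Definition 1 (RUOT).** A triple $(\rho,b,g)$ is admissible if $(\rho_t)_{t\in[0,1]}$ is a weakly continuous curve of finite nonnegative measures from $\mu_0$ to $\mu_1$, the Borel fields $b,g$ have finite action
$$
\mathcal A(\rho,b,g)=\int_0^1\!\!\int\Big(\frac12|b|^2+\frac\alpha p|g|^p\Big)\,d\rho_t\,dt,
$$
and, in the sense of distributions,
$$
\partial_t\rho=-\nabla\cdot(\rho b)+\frac\nu2\Delta\rho+g\rho. \tag{1}
$$
An optimizer minimizes $\mathcal A$ among admissible triples. Fields that agree $d\rho_t\,dt$-almost everywhere are identified.

The formal optimality conditions are
$$
b=\nabla\Phi,\qquad \alpha|g|^{p-2}g=\Phi,\qquad
\partial_t\Phi+\frac\nu2\Delta\Phi+\frac12|\nabla\Phi|^2+\frac{\alpha^{1-q}}q|\Phi|^q=0. \tag{2}
$$
Given $b$ and $g$, the *generator* draws $X_0\sim\mu_0/m_0$ and sets
$$
dX_t=b(t,X_t)\,dt+\sqrt\nu\,dW_t,\qquad
w_t=e^{\int_0^tg(r,X_r)dr},\qquad
\rho_t^{\rm gen}=m_0\,\mathbb E[w_t\delta_{X_t}]. \tag{3}
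$$

### 3.2 The reach of the initial population

For $p<2$, write $\gamma=2p/(2-p)$ and use the convention $0^{-\gamma}=\infty$.

**Definition 2 (Reach).** A point $a\in\mathcal X$ is *reached* or *unreached* by $\mu_0$ as follows.

| Penalty | Reached | Unreached |
|---|---|---|
| $p>2$ | always | never |
| $p=2$ | $\operatorname{dist}(a,\operatorname{supp}\mu_0)<\pi\sqrt\alpha$ | $\operatorname{dist}(a,\operatorname{supp}\mu_0)>\pi\sqrt\alpha$ |
| $1<p<2$ | $\int\lvert x-a\rvert^{-\gamma}\mu_0(dx)=\infty$ | $\int\lvert x-a\rvert^{-\gamma}\mu_0(dx)<\infty$ |

A scaling argument explains the exponent. Suppose the growth rate near $a$ is about $p/t$. Moving a distance $r$ in time $t$ costs about $r^2/t$, while growing over a comparable time costs about $t^{1-p}$. These balance at $r=t^{1-p/2}$, and mass that arrives at time $t$ is multiplied by $t^{-p}=r^{-\gamma}$. The integral therefore measures how much final mass the singular fields can produce from $\mu_0$.

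## 4 When the optimal generator recovers the target

### 4.1 Exact recovery

**Theorem 3 (Exact recovery).** *Suppose that every point is reached by $\mu_0$. Then every target $\mu_1$ has a unique optimizer $(\rho,b,g)$. Its fields are given by a solution $\Phi\in C^{1,2}([0,1)\times\mathcal X)$ of Equation 2. The generator satisfies $\rho_t^{\rm gen}=\rho_t$ for all $t<1$, so $\rho_t^{\rm gen}\to\mu_1$ weakly as $t\uparrow1$.*

The proof solves the potential equation backward from the final time. If the solution came close to blowing up at time zero, it would be large around some point. Since that point is reached, this would contradict bounds on the action and the mass. Appendices A.2–A.5 give the details.

### 4.2 Entry without ancestors

**Theorem 4 (Entry).** *Suppose that a point $a$ is unreached by $\mu_0$. Let $\Sigma=\{a\}$ if $p<2$, and let $\Sigma$ be the closed ball of radius $\pi\sqrt\alpha$ around $a$ if $p=2$. There are fields $b,g$, smooth outside $\{0\}\times\Sigma$ and satisfying Equation 2 there, and a positive solution $\rho^{\rm ent}$ of Equation 1 on $(0,1]$, with the following properties.*

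1. *The generator is well defined and has finite mass. The measures $\rho_1^{\rm gen}$ and $\zeta=\rho_1^{\rm ent}$ have smooth positive densities. Moreover, $\zeta(\mathcal X)=1$ and $\rho_t^{\rm ent}(\mathcal X)\le Ct^{1/q}$.*
2. *For every $m\ge0$, the unique optimizer for the target $\mu_1^m=\rho_1^{\rm gen}+m\zeta$ is*
$$
(\rho^{\rm gen}+m\rho^{\rm ent},\,b,\,g).
$$
3. *For every compact $K$ disjoint from $\Sigma$, the final mass generated from the restriction of $\rho_t^{\rm ent}$ to $K$ tends to zero as $t\downarrow0$.*

The optimal fields do not depend on $m$. A solver that knows them exactly produces $\rho_1^{\rm gen}$, and the fraction of the target that it misses tends to one as $m\to\infty$. The missing mass starts from $\Sigma$ at time zero. Adding new particles with measure $m\rho^{\rm ent}_{t_0}$ at any time $t_0>0$ restores the optimizer on $[t_0,1]$. Appendices A.6–A.7 give the proof.

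### 4.3 Consequences for growth-based solvers

**Corollary 5 (Critical exponent).** *Let $\mu_0$ have a density bounded above and away from zero. The optimal fields recover every target if and only if $p\ge 2d/(d+2)$. If $\mu_0$ has finite support and $p<2$, they fail to recover some smooth positive target.*

Thus $p=2$ is the smallest exponent that works for such densities in all dimensions. In a 50-dimensional state space, the threshold is $25/13\approx1.92$.

**Corollary 6 (Weight collapse).** *In the setting of Theorem 4, fix $m>0$. Let $(b^n,g^n)$ be any sequence of bounded Lipschitz fields whose generated final populations converge weakly to $\mu_1^m$ and whose actions converge to the minimum for $\mu_1^m$. Then their relative effective sample sizes $(\mathbb Ew_1^n)^2/\mathbb E[(w_1^n)^2]$ tend to zero.*

## 5 Discussion

Growth and entry are usually presented as alternative modeling choices. Our results show that optimizing a growth model can itself require entry. The same criterion that detects this also identifies when the standard weighted-particle generator is exact. It depends on the penalty and the initial population, and it does not depend on the diffusion coefficient.

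**Limitations.** We treat the flat torus and power penalties, and targets must have finite entropy. For $p=2$, we do not decide the case where the largest distance to the initial support equals $\pi\sqrt\alpha$. Theorem 4 constructs targets that require entry but does not classify them or show that they are typical. Its entry starts from a singularity at time zero, whereas Elysium uses a source distributed over the interval.

---

**Guide to the appendix.** Appendix A.1 fixes notation. Appendices A.2–A.4 estimate the potential, and Appendix A.5 proves exact recovery. Appendices A.6–A.7 construct optimizers with entry, and Appendix A.8 proves the corollaries.

## A Proofs and technical details

### A.1 Notation and standard facts

**Normalization.** Divide the masses by $m_0$ and the action by $\nu m_0$, and multiply lengths by $\sqrt{2/\nu}$. We may then assume that $m_0=1$, that the diffusion term is $\Delta\rho$, and that the action has integrand $\frac14|b|^2+\Psi(g)$ with $\Psi(g)=\alpha|g|^p/(\nu p)$. The convex conjugate of $\Psi$ is
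$$
H(A)=h|A|^q,\qquad h=(\nu/\alpha)^{q-1}/q.
$$
For $p=2$, the distance $\pi\sqrt\alpha$ becomes $R_*=\pi/\sqrt h$. With $\varphi=\Phi/\nu$, the fields are $b=2\nabla\varphi$ and $g=H'(\varphi)$. In reversed time, the potential equation is
$$
\partial_s\psi=\Delta\psi+|\nabla\psi|^2+H(\psi). \tag{4}
$$
Equivalently, $U=e^\psi$ solves $U_s=\Delta U+UH(\log U)$. We write
$$
Q=|\nabla\psi|^2,\qquad \mathcal L=\partial_s-\Delta-2\nabla\psi\cdot\nabla,\qquad\text{so that}\quad\mathcal L\psi=H(\psi)-Q.
$$
Constants $c,C>0$ may depend on the fixed parameters and change between lines.

**The potential flow.** We use local existence, comparison, $C^1$ dependence on the data, and interior estimates for semilinear heat equations. For smooth $f$, let $\psi^f$ solve Equation 4 with $\psi^f(0)=f$. Let $T=T(f)$ be its lifespan, and set
$$
S(s)=\max_x\psi^f(s,x),\qquad \ell(f)=\log\int e^f,\qquad Y(t)=\big((q-1)ht\big)^{1-p}.
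$$
Then $Y'=-H(Y)$, $H(Y(t))$ is a constant multiple of $t^{-p}$, and $H'(Y(t))=p/t$. If $T<\infty$, then $\psi^f$ is unbounded above, so comparison with spatially constant solutions gives
$$
S(s)\ge Y(T-s). \tag{5}
$$

**Linear equations.** For a nonnegative solution $u$ of the heat equation and $0<t_1<t_2$, the inequality of Li & Yau (1986) states that
$$
u(t_1,x)\le(t_2/t_1)^{d/2}\,e^{|x-y|^2/(4(t_2-t_1))}\,u(t_2,y). \tag{6}
$$
If $b,g$ are Hölder continuous on a closed time interval and $b$ is Lipschitz in space, Equation 1 has a unique solution from each initial measure, given by Equation 3. This follows by testing with the backward Feynman–Kac equation. For smooth coefficients, a nonzero nonnegative solution is smooth and positive after the initial time. Two smooth solutions with the same final value coincide (Lions & Malgrange, 1960).

**Action identities.** Let $\varphi$ be the time reversal of a classical solution of Equation 4 on a closed interval $[t_0,t_1]$. Testing Equation 1 with $\varphi$ shows that the action of any admissible triple on this interval equals
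$$
\langle\varphi_{t_1},\rho_{t_1}\rangle-\langle\varphi_{t_0},\rho_{t_0}\rangle+\mathcal G(\varphi), \tag{7}
$$
where
$$
\mathcal G(\varphi)=\iint\Big[\tfrac14|b-2\nabla\varphi|^2+\Psi(g)+H(\varphi)-g\varphi\Big]d\rho_t\,dt.
$$
The integrand is nonnegative. It vanishes exactly when $b=2\nabla\varphi$ and $g=H'(\varphi)$.

Since $g\le\Psi(g)+H(1)$, Grönwall's inequality bounds the mass at all times in terms of the initial mass and the action. Under such bounds, Hölder's inequality gives
$$
\int_t^{t'}\!\!\int|b|\,d\rho\le C|t'-t|^{1/2},\qquad
\int_t^{t'}\!\!\int|g|\,d\rho\le C|t'-t|^{1/q}. \tag{8}
$$
Curves with bounded initial mass and action are therefore weakly equicontinuous and have convergent subsequences.

### A.2 Upper bounds and propagation of large values

**Lemma 7.** *Let $\ell(f)\ge-C_0$ and $0<\delta<1$. For $\delta\le s<T$ with $s\le2$, set $\tau_s=\min\{T-s,1\}$. There is $C=C(C_0,\delta)$ such that $\psi=\psi^f$ satisfies*
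$$
-C\le\psi(s,x)\le Y(\tau_s)+C\log(2/\tau_s). \tag{9}
$$
*If also $0<t\le1$ and $s+t<T$, then*
$$
\psi(s+t,y)\ge\psi(s,x)-\frac{|x-y|^2}{4t}-C\log(2/\tau_s). \tag{10}
$$

*Proof.* Since $H\ge0$, we have $U(s+t)\ge e^{t\Delta}U(s)$. The lower bound in Equation 9 follows from positivity of the heat kernel.

We next use the argument of Kaplan (1963). The function $F(U)=UH((\log U)_+)$ is convex. By Jensen's inequality, $z(r)=e^{(t-r)\Delta}U(s+r)(x)$ satisfies $z'\ge F(z)$. Since $z$ is finite for $r<t\le T-s$,
$$
\log e^{t\Delta}U(s)\le Y(t). \tag{11}
$$

Suppose that $H(\psi)\le K$ on $[s-1/K,s]\times\mathcal X$. Then $U(s)\le e\cdot e^{\Delta/K}U(s-1/K)$. Apply Equation 6 to the heat flow of $U(s-1/K)$, and use $e^{\Delta/K}U(s-1/K)\le U(s)$. This gives
$$
\psi(s,x)\le1+\frac d2\log(1+Kt)+\frac{|x-y|^2}{4t}+\log e^{t\Delta}U(s)(y). \tag{12}
$$

Fix $s$. Let $\Gamma$ be the maximum of $(r-\delta/2)^{1/q}S(r)_+$ over $[\delta/2,s]$, attained at $s_1$, and set $A=S(s_1)$. If $\Gamma$ exceeds a large constant, then $A\ge\Gamma/2$ is large. On the interval of length $(s_1-\delta/2)/2=\Gamma^q/(2A^q)$ ending at $s_1$, we then have $|\psi|\le2A$. This length exceeds $1/H(2A)$.

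Equations 11–12 at $s_1$, with $y=x$ and $t=\tau_s$, give $A\le Y(\tau_s)+C\log A$. Whether or not $\Gamma$ is large, it follows that $\Gamma\le CY(\tau_s)$, and hence $S(s)\le CY(\tau_s)$.

Use this bound with $\delta/2$ in place of $\delta$. Equation 12 now holds at $s$ itself with $K=C\tau_s^{-p}$. Together with Equation 11 it gives Equation 9, and together with $U(s+t)\ge e^{t\Delta}U(s)$ it gives Equation 10. ∎

### A.3 A lower bound near blow-up

**Lemma 8.** *Let $p<2$ and $\ell(f)\ge-C_0$. There are $c,r_0,\tau_0>0$, depending on $f$ only through $C_0$, with the following property. If $T(f)=1+\tau$ with $0<\tau\le\tau_0$, then some $a\in\mathcal X$ satisfies*
$$
H\big(\psi(1,y)_+\big)\ge c\,\big(|y-a|+\tau^{1-p/2}\big)^{-\gamma}\qquad\text{for }|y-a|\le r_0.
$$

*Proof.* By compactness, choose $a$ so that $\psi$ is unbounded in every neighborhood of $(T,a)$. Set $\theta^2=Y(2)/4$ and $R=R(t)=\theta t^{1-p/2}$. We claim that, for a uniform $t_0\le1/2$,
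$$
\max_{|x-a|\le R(t)}\psi(T-t,x)>Y(2t)\qquad(0<t\le t_0). \tag{13}
$$

*The barrier.* Suppose that Equation 13 fails at $t$. Fix an integer $N\ge d+1$ with $N(1-p/2)\ge2$. For $u=(T-s)/t\in(0,1]$, define
$$
\lambda(u)=e^{-C_1(1-u^{1-p/2})},\qquad
\beta(u)=3(\eta e^{C_1})^{1/N}(1-u^{1/N}),
$$
$$
z=1-\frac{|x-a|^2}{R^2}-\beta(u),\qquad
\sigma=t\big[(1-2\eta)u+\lambda(u)z_+^N\big],\qquad \bar\psi=Y(\sigma).
$$
The constant $C_1$ is chosen below, independently of $\eta$ and $t$. We then choose $\eta\le1/4$ so that $\beta\le1/4$. Finally, by Equation 9, we choose $t_0$ so that $R<L/2$ and
$$
\psi(s,\cdot)<Y\big((1-\eta)(T-s)\big)\qquad\text{when }T-s\le t_0. \tag{14}
$$

At $u=1$ we have $\psi<\bar\psi$. Inside the ball this holds because $\sigma<2t$, and outside it follows from Equation 14.

At a first contact point, Equation 14 forces $\lambda z_+^N>\eta u$. In particular $z>0$, and $\bar\psi$ is smooth there. Contact is impossible if $\bar\psi$ is a strict supersolution at that point. Since $Y'=-H(Y)$, this condition reads
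$$
\lambda'z^N-\beta'N\lambda z^{N-1}+\Delta\sigma>2\eta+(H+H')(\bar\psi)\,|\nabla\sigma|^2. \tag{15}
$$

We estimate the terms. First,
$$
\Delta\sigma=\frac{t\lambda Nz^{N-2}}{R^2}\Big[4(N-1)\frac{|x-a|^2}{R^2}-2dz\Big]\ge-C\lambda z^N.
$$
Indeed, the bracket is nonnegative when $z\le1/4$, because then $|x-a|^2\ge R^2/2$. When $z\ge1/4$, use $t/R^2\le\theta^{-2}$.

Second, $(H+H')(\bar\psi)\le C\sigma^{-p}\le Ct^{-p}u^{-p/2}(\lambda z^N)^{-p/2}$. Since $R^2=\theta^2t^{2-p}$ and $\lambda,z\le1$, the choice of $N$ gives
$$
(H+H')(\bar\psi)|\nabla\sigma|^2\le Cu^{-p/2}\lambda^{2-p/2}z^{2N-2-Np/2}\le Cu^{-p/2}\lambda z^N.
$$
For large $C_1$, both contributions are absorbed by $\lambda'z^N=C_1(1-p/2)u^{-p/2}\lambda z^N$.

Finally, $\lambda z^{N-1}\ge e^{-C_1/N}(\eta u)^{1-1/N}$, so $-\beta'N\lambda z^{N-1}\ge3\eta$. This proves Equation 15.

Thus $\psi<\bar\psi$ until time $T$. On $|x-a|\le R/2$ we have $z\ge1/2$, so $\bar\psi$ is bounded there. This contradicts the choice of $a$ and proves Equation 13.

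*Propagation to time one.* Let $2\tau\le t\le t_0$ and $|y-a|\le R(t)$. The time from $T-t$ to $1$ is at least $t/2$. After decreasing $t_0$, Equations 10 and 13 give
$$
\psi(1,y)\ge\big(Y(2)-2\theta^2\big)t^{1-p}-C\log(2/t)\ge ct^{1-p}.
$$
Set $\tau_0=t_0/2$ and $r_0=R(t_0)$, and take $t=\max\{2\tau,(|y-a|/\theta)^{2/(2-p)}\}$. The result follows from $t^{(1-p)q}=t^{-p}=(t^{1-p/2})^{-\gamma}$. ∎

### A.4 A uniform lifespan

When $T(f)>1$, let $\rho^f$ be the population generated from $\mu_0$ by the fields of $\varphi_t=\psi^f(1-t)$.

**Proposition 9.** *Suppose that every point is reached. For each $C_0$ there is $\varepsilon>0$ such that*
$$
T(f)>1,\qquad\ell(f)\ge-C_0,\qquad\langle\psi^f(1),\mu_0\rangle\le C_0,\qquad\rho^f_{1/2}(\mathcal X)\le C_0
$$
*together imply $T(f)\ge1+\varepsilon$.*

*Proof.* Write $T=1+\tau$. In each case we obtain a contradiction when $\tau$ is below a uniform threshold.

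*Case $p>2$.* Apply Equation 10 from a maximum point at time $1-\tau$. By Equation 5,
$$
\min\psi(1)\ge Y(2\tau)-C/\tau.
$$
The right side tends to infinity as $\tau\downarrow0$, contradicting $\langle\psi(1),\mu_0\rangle\le C_0$.

*Case $p=2$.* Differentiating Equation 4 gives
$$
\mathcal L\Delta\psi=2|D^2\psi|^2+2h\psi\Delta\psi+2hQ\ge\tfrac2d(\Delta\psi)^2+2h\psi\Delta\psi.
$$
By Lemma 7 and interior estimates, $\Delta\psi(1/2)\ge-C$ and $\psi\le C/(T-s)$ for $s\ge1/2$. Hence $\Delta\psi>-K/(T-s)$ for a large uniform $K$. Indeed, at a first contact the left side above would be negative and the right side positive.

Set $s=1+\tau r$ with $r\le0$ and $s\ge1/2$. Along any $C^1$ path $x(r)$, the function $v(r)=h\tau\psi(s,x(r))$ therefore satisfies
$$
v'\ge v^2-\tfrac h4|x'|^2-hK\tau.
$$
Choose $R<R_*$ larger than every distance to $\operatorname{supp}\mu_0$. The function $x\mapsto\mu_0(B(x,R))$ is positive and lower semicontinuous, so its infimum is positive.

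Write $(1-r-i\kappa)^{-1}=v_0(r)+iu_0(r)$, where $\kappa>0$. Then $v_0'=v_0^2-u_0^2$ and $v_0(0)>0$. Choosing $\kappa$ large and then $N$ large gives
$$
\int_{-N}^0u_0\,dr=\arctan\frac{1+N}\kappa-\arctan\frac1\kappa>\frac{R\sqrt h}2.
$$
Start the path at a maximum point $\bar x$ of $\psi(1-N\tau)$. Equation 5 gives $v(-N)\ge1/(1+N)\ge v_0(-N)$. Every point of $B(\bar x,R)$ is the endpoint at $r=0$ of such a path with $|x'|\le2u_0/\sqrt h$.

Comparison and continuous dependence for ODEs give $v(0)\ge v_0(0)/2$ for small $\tau$. Thus $\psi(1)\ge c/\tau$ on $B(\bar x,R)$. Since $\psi(1)\ge-C$ everywhere, this contradicts $\langle\psi(1),\mu_0\rangle\le C_0$.

*Case $p<2$.* The function $H_+(A)=H(A_+)$ is $C^2$, and
$$
\big(\mathcal L-H'(\psi)\big)H_+(\psi)=-(H_+'+H_+'')(\psi)\,Q\le0.
$$
Testing Equation 1 shows that $\langle H_+(\varphi_t),\rho^f_t\rangle$ is nondecreasing in $t$. Its value at $t=1/2$ is bounded by Lemma 7 and the mass assumption. Hence $\langle H_+(\psi(1)),\mu_0\rangle\le C$, and Lemma 8 yields
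$$
\min_a\int\big(|y-a|+\tau^{1-p/2}\big)^{-\gamma}\mu_0(dy)\le C.
$$
These integrals are continuous in $a$ and increase to infinity at every $a$ as $\tau\downarrow0$. By compactness they do so uniformly, which is a contradiction. ∎

### A.5 Exact recovery (Theorem 3)

*Proof.* For smooth $f$ with $T(f)>1$, define
$$
D(f)=\langle f,\mu_1\rangle-\langle\psi^f(1),\mu_0\rangle,\qquad M(f)=\rho_1^f(\mathcal X).
$$
The linearization of Equation 4 is adjoint to Equation 1, so
$$
D'(f)\xi=\langle\xi,\mu_1-\rho_1^f\rangle. \tag{16}
$$

*Coercivity.* The entropy inequality gives $\langle f,\mu_1\rangle\le m_1\ell(f)+C$. Also $\psi^f(1/2)\ge\ell(f)-C$. For each $k\in\mathbb R$ we have $H(A)\ge kA-\Psi(k)$, so comparison gives
$$
\psi^f(1)\ge e^{k/2}\ell(f)-C_k.
$$
Taking $e^{k/2}=2m_1$ and $e^{k/2}=m_1/2$ yields $D(f)\le C-m_1|\ell(f)|/2$. In particular $D$ is bounded above, and $D(f)\ge0$ implies
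$$
|\ell(f)|\le C,\qquad -C\le\langle\psi^f(1),\mu_0\rangle\le\langle f,\mu_1\rangle\le C. \tag{17}
$$

*A finite-dimensional problem.* Let $\mathcal T_n$ be the real trigonometric polynomials of degree at most $n$, and set
$$
\mathcal K_n=\{f\in\mathcal T_n:\ T(f)>1,\ D(f)\ge0,\ M(f)\le m_1+2\}.
$$
This set contains $0$. If it were unbounded, normalizing an unbounded sequence would give a nonzero $\hat f\in\mathcal T_n$ with $\hat f\le0$ and $\langle\hat f,\mu_1\rangle\ge0$, by Equation 17. Then $\hat f$ would vanish on a set of positive Lebesgue measure, which is impossible.

On $\mathcal K_n$, Equation 7 therefore bounds the action of $\rho^f$, and hence its mass, by a constant depending on $n$. Proposition 9, Lemma 7 and short-time comparison then bound $\psi^f$ uniformly on $[0,1]$. By continuous dependence, limits of elements of $\mathcal K_n$ still have $T>1$. Thus $\mathcal K_n$ is compact, and $D$ has a maximizer $f_n$ on it.

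Suppose that $M(f_n)=m_1+2$. Subtracting a constant $r\ge0$ does not shorten the lifespan. By Equation 16, $D(f_n-r)$ increases at rate at least one until $M(f_n-r)$ first equals $m_1+1$. This must happen because $D$ is bounded above, and it produces a better element of $\mathcal K_n$.

Hence $M(f_n)<m_1+2$, and $f_n$ is a local maximizer of $D$ in $\mathcal T_n$. The measures $\rho_1^{f_n}$ and $\mu_1$ therefore agree on $\mathcal T_n$. By Equation 7, the action of $\rho^{f_n}$ equals $D(f_n)$.

*Passage to the limit.* The actions and masses are now bounded independently of $n$. Proposition 9 gives $T(f_n)\ge1+\varepsilon$ with a uniform $\varepsilon$. By Lemma 7 and interior estimates, a subsequence of $\varphi^n_t=\psi^{f_n}(1-t)$ converges in $C^{1,2}$ on every $[0,1-\delta]\times\mathcal X$ to a solution $\varphi$.

By Equation 8, the curves $\rho^{f_n}$ converge along a further subsequence to a weakly continuous curve $\rho$ from $\mu_0$ to $\mu_1$. With $b=2\nabla\varphi$ and $g=H'(\varphi)$, it is admissible and satisfies $\mathcal A(\rho,b,g)\le\liminf D(f_n)$.

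For any admissible $(\tilde\rho,\tilde b,\tilde g)$, Equation 7 gives $\mathcal A(\tilde\rho,\tilde b,\tilde g)=D(f_n)+\mathcal G(\varphi^n)$. Fatou's lemma yields
$$
\mathcal A(\tilde\rho,\tilde b,\tilde g)\ge\mathcal A(\rho,b,g)+\mathcal G(\varphi),
$$
where $\mathcal G$ is evaluated on the competitor. Thus $(\rho,b,g)$ is optimal, and every optimizer has the fields $b,g$. Uniqueness for the linear equation on $[0,1-\delta]$ identifies every optimal curve with $\rho^{\rm gen}$. ∎

### A.6 A potential with localized blow-up

**Proposition 10.** *Let $p\le2$ and $a\in\mathcal X$. Set $O=\mathcal X\setminus\{a\}$ if $p<2$ and $O=\{|x-a|>R_*\}$ if $p=2$. There is a smooth positive solution $\psi$ of Equation 4 with lifespan $T\in[3,\infty)$ such that $\partial_s\psi\ge c>0$ and $\psi(s,a)\to\infty$ as $s\uparrow T$. It is bounded on $[0,T)\times K$ for each compact $K\subset O$. If $p<2$, then also*
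$$
\partial_s\psi(s,x)\le C|x-a|^{-\gamma}\qquad(1\le s<T). \tag{18}
$$

*Proof.* Translate so that $a=0$, and set $\omega=2\pi/L$. Take $f=A_0+\varepsilon_1\sum_i\cos\omega x_i$ with $A_0=Y(3)/2$. For small $\varepsilon_1>0$, we have $0<f<Y(3)$ and $\Delta f+|\nabla f|^2+H(f)>0$. Comparison gives $3\le T<\infty$. Since $(\mathcal L-H')\partial_s\psi=0$ and $H'(\psi)>0$, it also gives $\partial_s\psi\ge c$.

*Decay away from the maximum.* The solution is even in each coordinate. Following Friedman & McLeod (1985), consider on $0\le x_i\le L/2$ the function
$$
J=-\partial_i\psi-\varepsilon(s)\sin(\omega x_i)F(\psi),\qquad F(A)=A^{q-1},\qquad\varepsilon(s)=\varepsilon_0e^{-\omega^2s}.
$$
Using $H'F-F'H=hF^2$, direct differentiation gives
$$
\begin{aligned}
&\big[\mathcal L-H'+2\varepsilon\omega\cos(\omega x_i)(F+F')\big]J\\
&\qquad=\varepsilon\sin(\omega x_i)\big[hF^2+(F'+F'')Q-2\varepsilon\omega\cos(\omega x_i)F(F+F')\big].
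\end{aligned}
$$
Here $F',F''\ge0$ because $q\ge2$, and $F'\le CF$ because $\psi\ge\min f>0$. For small $\varepsilon_0$, both the right side and $J(0)$ are nonnegative. Since $J=0$ on the two boundary faces, the maximum principle gives $J\ge0$.

Thus $S(s)=\psi(s,0)$, which tends to infinity. Integrating along the coordinates gives
$$
\psi(s,x)\le C|x|^{-2/(q-2)}\quad(p<2),\qquad
\psi(s,x)\le S(s)e^{-c|x|^2}\quad(p=2). \tag{19}
$$

*Derivative bounds for $p<2$.* We use a local gradient estimate of the type in Souplet & Zhang (2006). Fix $x_0\ne0$ and let $R$ be a small fixed multiple of $|x_0|$. On $B(x_0,R)$, Equation 19 gives $\psi\le A$, where $A=CR^{-2/(q-2)}\ge1$.

Set $y=2A-\psi$. Take a cutoff $0\le\chi\le1$ supported in the ball, with $\chi(x_0)=1$, $|\nabla\chi|^2\le C\chi/R^2$ and $|\Delta\chi|\le C/R^2$. We have $\mathcal LQ\le2H'Q$ and $\mathcal Ly=Q-H$.

Consider a positive maximum of $Z=\chi Q/y$ on $[0,s']\times\mathcal X$, attained at a positive time. There $\nabla\log Z=0$ and $\mathcal L\log Z\ge0$, which give
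$$
\frac Qy\le2H'+\frac Hy+\frac{C\sqrt Q}{R\sqrt\chi}+\frac C{R^2\chi}.
$$
Multiplying by $\chi y$ yields $\chi Q\le C(A^q+A^2/R^2)\le CR^{-\gamma}$. The same bound is immediate for a maximum at time zero. Since $A\le y\le2A$, we obtain $Q(s,x_0)\le C|x_0|^{-\gamma}$.

Now take a backward parabolic cylinder at $(s,x_0)$ of radius $r=c|x_0|^{\gamma/2}$, with $r\le\min\{R,1\}$. There $|\partial_i\psi|\le C/r$, and $\partial_i\psi$ solves a linear equation with drift bounded by $C/r$ and potential bounded by $C/r^2$. The interior gradient estimate gives $|D^2\psi|\le C/r^2$. Equation 18 follows from Equation 4.

*The blow-up region for $p=2$.* Set $v=h(T-s)\psi$ and $\sigma=-\log(T-s)$. Then
$$
\partial_\sigma v=e^{-\sigma}\Delta v+|\nabla v|^2/h+v^2-v.
$$
Let $\bar v(x)=\limsup_{\sigma\to\infty,\,y\to x}v(\sigma,y)$. Lemma 7, applied from time $T-1$, and Equation 19 give $0\le\bar v(x)\le e^{-c|x|^2}$.

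Apply the stability of upper relaxed limits (Crandall et al., 1992, Section 6) to $(r,x)\mapsto v(jr,x)$ on $1<r<2$, as $j\to\infty$. It shows that
$$
\bar v(1-\bar v)\le|\nabla\chi|^2/h \tag{20}
$$
wherever a smooth function $\chi$ touches $\bar v$ from above.

Define the lower semicontinuous function $\xi=(2/\sqrt h)\arccos\sqrt{\bar v}$. It takes values in $[0,R_*]$ and is positive away from $0$. Suppose that $\xi(x_0)<R_*<|x_0|$. Mollifying a multiple of $|\cdot-x_0|$ gives a smooth $z\ge0$ with
$$
|\nabla z|<1,\qquad \xi(x_0)+z(x_0)<R_*,\qquad z(0)>R_*.
$$
Let $\xi+z$ attain its minimum $k<R_*$ at $y$. Then $y\ne0$ and $0<\xi(y)<R_*$. The function $\chi=\cos^2(\sqrt h(k-z)/2)$ touches $\bar v$ from above at $y$, and at that point
$$
|\nabla\chi|^2/h=\bar v(1-\bar v)|\nabla z|^2<\bar v(1-\bar v).
$$
This contradicts Equation 20. Hence $(T-s)\psi\to0$ locally uniformly on $O$.

To deduce boundedness, take a closed ball $\bar B(x_0,r_0)\subset O$ with $r_0<\min\{1,L/2\}$. Choose $\varepsilon\le1/(32+4h)$ and $\eta\le\min\{\varepsilon r_0^4,1/(16h)\}$. For small $t_1$, we have $\psi\le\eta/t$ on the ball whenever $t=T-s\le t_1$. With $r=|x-x_0|$, define
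$$
\bar\psi=\frac\eta{t_1}\Big(2-\frac t{t_1}\Big)+\frac{\varepsilon r^4}t.
$$
Young's inequality gives
$$
\Delta\bar\psi+|\nabla\bar\psi|^2+h\bar\psi^2\le\frac{3\varepsilon r^4}{4t^2}+C+\frac{8h\eta^2}{t_1^2}.
$$
For small $t_1$, this is at most $\partial_s\bar\psi=\varepsilon r^4/t^2+\eta/t_1^2$. Since $\bar\psi\ge\psi$ on the parabolic boundary, $\psi(s,x_0)\le2\eta/t_1$. All choices can be made uniformly for $x_0$ in a compact subset of $O$. ∎

### A.7 Optimizers with entry (Theorem 4)

*Proof.* Take $\psi$ from Proposition 10 and set
$$
\varphi_t=\psi(T-t),\qquad b=2\nabla\varphi,\qquad g=H'(\varphi),\qquad V=-\partial_t\varphi\ge c.
$$
By interior estimates, these functions extend smoothly to
$$
\mathcal O=\big((0,1]\times\mathcal X\big)\cup\big(\{0\}\times O\big).
$$
Because $a$ is unreached, $\mu_0(O)=1$ and $\langle V_0,\mu_0\rangle<\infty$. For $p<2$ this uses Equation 18, and for $p=2$ it uses compactness of $\operatorname{supp}\mu_0\subset O$.

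Differentiating the potential equation gives
$$
\partial_tV+\Delta V+b\cdot\nabla V+gV=0. \tag{21}
$$
Thus $\langle V_t,\rho_t\rangle$ is constant on positive times for every solution of Equation 1 with these fields.

*The generated population.* A path starting in $O$ stays there for a positive time, after which the coefficients are smooth and bounded. The generator is therefore well defined.

By Equation 21, $w_tV(t,X_t)/V(0,X_0)$ is the stochastic exponential that changes the drift to $b+2\nabla\log V$. This drift is also smooth on $\mathcal O$, so its diffusion does not explode either. The exponential is therefore a martingale, and
$$
\langle V_t,\rho_t^{\rm gen}\rangle=\langle V_0,\mu_0\rangle. \tag{22}
$$
Since $V\ge c$, the weights $(w_t)_{t\le1}$ are uniformly integrable. Hence $\rho^{\rm gen}$ has bounded mass and converges weakly to $\mu_0$ as $t\downarrow0$. By the Markov property it solves Equation 1 on $(0,1]$.

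*The entering population.* Since $\varphi_t(a)\to\infty$, there are $t_j\downarrow0$ with $V(t_j,a)\to\infty$. Let $\rho^j$ solve Equation 1 on $[t_j,1]$ from $\delta_a/V(t_j,a)$. Then $\langle V_t,\rho_t^j\rangle=1$, so the masses are bounded. Since $\varphi>0$, Equation 7 bounds the actions by $\langle\varphi_1,\rho_1^j\rangle\le C$.

By Equation 8, a subsequence converges on $(0,1]$ to a solution $\rho^{\rm ent}$ with
$$
\langle V_t,\rho_t^{\rm ent}\rangle=1,\qquad\rho_t^{\rm ent}(\mathcal X)\le Ct^{1/q}.
$$
Rescale it to have final mass one. Both $\rho^{\rm gen}$ and $\rho^{\rm ent}$ are smooth and positive for $t>0$, which proves property 1.

The final mass generated from $\rho_t^{\rm ent}|_K$ is at most $C\int_KV_t\,d\rho_t^{\rm ent}$. Since $V$ is bounded on $[0,1]\times K$, this proves property 3.

*Optimality.* Let $\rho=\rho^{\rm gen}+m\rho^{\rm ent}$. Its action on $[t,1]$ is $\langle\varphi_1,\mu_1^m\rangle-\langle\varphi_t,\rho_t\rangle$. For $t<\eta$ we have $\varphi_t\ge\varphi_\eta$. Letting $t\downarrow0$ and then $\eta\downarrow0$ shows that $(\rho,b,g)$ is admissible and
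$$
\mathcal A(\rho,b,g)\le D_*:=\langle\varphi_1,\mu_1^m\rangle-\langle\varphi_0,\mu_0\rangle.
$$

The shifted potential $\varphi^\eta_t=\psi(T-t-\eta)$ is smooth on all of $[0,1]\times\mathcal X$. Apply Equation 7 with $\varphi^\eta$ to any competitor and let $\eta\downarrow0$. Monotone convergence and Fatou's lemma give
$$
\mathcal A(\tilde\rho,\tilde b,\tilde g)\ge D_*+\mathcal G(\varphi).
$$
Thus $(\rho,b,g)$ is optimal, with value $D_*$. Every optimizer solves the same linear equation on $(0,1]$ with final value $\mu_1^m$. Backward uniqueness gives $\tilde\rho=\rho$, which proves property 2. ∎

### A.8 The critical exponent and weight collapse (Corollaries 5 and 6)

*Proof of Corollary 5.* A density bounded away from zero has full support, so every point is reached when $p\ge2$. For $p<2$, the two density bounds show that the integral in Definition 2 diverges exactly when $\gamma\ge d$, that is, when $p\ge2d/(d+2)$. If $\mu_0$ has finite support and $p<2$, every point outside that support is unreached. Theorems 3 and 4 give the claims. ∎

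*Proof of Corollary 6.* Keep the notation of Appendix A.7, and let $\rho^n$ be the generated curves. By Equation 7, their gaps satisfy
$$
\lim_{\eta\downarrow0}\limsup_n\mathcal G(\varphi^\eta)=0.
$$
Let $\mathcal K\subset\mathcal O$ be compact. On $\mathcal K$, the fields of $\varphi^\eta$ converge uniformly to $(b,g)$. By strict convexity, for each $\varepsilon>0$ their distance from $(b^n,g^n)$ is at most $\varepsilon$ plus a constant multiple of the gap integrand. Since the masses are bounded,
$$
\iint_{\mathcal K}\big(|b^n-b|+|g^n-g|\big)\,d\rho^n_t\,dt\to0. \tag{23}
$$

By Equation 8, the probability that $w^n$ falls to $1/2$ before time $t_0$ is at most $Ct_0^{1/q}$. The expected integral of $|b^n|$ up to the earlier of that time and $t_0$ is at most $Ct_0^{1/2}$. Given $\varepsilon>0$, we can therefore choose an open set $O'$ with compact closure in $O$, and then $t_0>0$, so that
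$$
G_n=\{X_t^n\in O'\text{ for all }t\le t_0\}
$$
has probability at least $1-\varepsilon$ for every $n$.

Stop the path when it first lies outside $O'$ if this happens by $t_0$, and at time one otherwise. Itô's formula with Equations 21 and 23 gives
$$
\mathbb E\big[w_1^nV(1,X_1^n);\,G_n\big]\le\langle V_0,\mu_0\rangle+o(1).
$$
By Equation 22, the unrestricted expectation converges to $\langle V_0,\mu_0\rangle+m\langle V_1,\zeta\rangle$. Hence $\liminf_n\mathbb E[w_1^n;G_n^c]\ge cm$, with $c$ independent of $\varepsilon$.

The Cauchy–Schwarz inequality gives $\liminf_n\mathbb E[(w_1^n)^2]\ge c^2m^2/\varepsilon$. Since $\varepsilon$ is arbitrary and $\mathbb Ew_1^n$ is bounded, the relative effective sample size tends to zero. ∎
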